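\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cp}{\{0,1\}^\infty}
\newcommand{\fs}{\{0,1\}^{*}}
\newcommand{\E}{\mathbb E}
\newcommand{\Dec}{\operatorname{Dec}}

\title{Reflective Induction with Infinite Background Data\\
{\large A Sharp Factor of Two for Measurable Choices of Oracle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A predictor rarely starts from nothing. In Solomonoff's theory \cite{Solomonoff}, what is known in advance can be supplied as an infinite binary sequence $A$ that every program may read. Ebtekar, Hutter, and Sutherland \cite{EHS} argue that universal induction should be understood in this relativized form. Write $\mathbf M^A$ for the Solomonoff prior relative to $A$, and $L_\rho(\sigma)=-\log_2\rho(\sigma)$ for the cumulative log loss of $\rho$ on a string $\sigma$. If a program $p$ computes $B$ from $A$, then
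\begin{equation}
\label{eq:classical}
L_{\mathbf M^A}(\sigma)\leq L_{\mathbf M^B}(\sigma)+|p|+O(1)
\qquad\text{for every }\sigma.
\end{equation}
This is the invariance theorem for background data. Additional data cost at most a constant, even when they are useless, and so does a change in their format.

Solomonoff's predictor has a weakness of another kind, which goes back to Putnam's diagonal argument \cite{Putnam,Sterkenburg}: it cannot compete with all strategies that consult its own forecasts. Reflective oracles \cite{FTC,WHLT} remove this weakness. Kusum \cite{Kusum} shows that the reflective predictor dominates every hypothesis computable from its forecasts, and deduces that it learns incomplete models and satisfies a weighted form of calibration on every sequence. We call a predictor with this dominance property \emph{self-optimal}. The same paper proves an invariance result for predictors that present and dominate one fixed hypothesis class.

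With background data, no single class will do. Each reflective class is countable, so the oracle has to vary with $A$, and for each $A$ there are many oracles to choose from. Can they be chosen so that \eqref{eq:classical} survives? If not, what takes its place? We answer these questions for measurable choices, which include every choice that is limit computable, arithmetical, or Borel in the data. The invariance theorem holds with the loss on the right multiplied by two, and with no smaller factor.

For the positive half, we construct a Borel choice of reflective oracles whose predictors $\rho^A$ satisfy
\[
L_{\rho^A}(\sigma)\leq 2L_{\rho^B}(\sigma)+2\log_2\bigl(1+L_{\rho^B}(\sigma)\bigr)+|p|+O(1)
\]
whenever $p$ computes $B$ from $A$ (Theorem~\ref{thm:upper}). The negative half applies to every measurable family of self-optimal predictors, whether or not it comes from reflective oracles. For almost every $A$ under the fair-coin measure, there are a subsequence $B$ of $A$, taken along an arithmetic progression, and infinitely many strings $\sigma$ such that, with $n=|\sigma|$,
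\[
L_{\rho^B}(\sigma)\leq \frac n2+O(\log n)
\qquad\text{and}\qquad
L_{\rho^A}(\sigma)\geq n-O(\log n)
\]
(Theorem~\ref{thm:lower}). On these strings the better informed predictor does essentially no better than a coin, while the less informed one halves the loss. Together, the theorems show that the least achievable worst-case regret from having more data is $n/2+O(\log n)$, where for Solomonoff's predictor it is bounded.

The number two comes from dimension theory. A measure gives probability at least $2^{-k}$ to at most $2^k$ strings of each length, and these strings can be tracked continuously by about $2^k$ real parameters. We show that a reflective oracle can commit to the values of $D$ such parameters in advance and still incorporate an arbitrary hypothesis, at a cost of about $\log_2 D$ bits. The loss $k$ is thus paid a second time. The lower bound uses an error-correcting code to show that the second payment cannot be avoided.

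The closest earlier result is qualitative. Gregoriades, Kihara, and Ng \cite[Corollary~6.4]{GKN} study Borel maps into the Hilbert cube that preserve reducibility and are increasing on a cone. They show that such a map takes ordinary Turing degrees on a cone, and never the other continuous degrees of Miller \cite{Miller}. Since Putnam's argument applies to any predictor of Turing degree, this rules out a Borel self-optimal family in which the better informed predictor always computes the less informed one. It gives no bound on loss in either direction. That fixed-point problems can lack even approximate measurable solutions is known from Simon and Tomkowicz \cite{ST}. Our use of a random tree resembles the study of endogeny in \cite{AB}. The combination of a covering argument with a fixed point is in the spirit of Karasev's central point theorem \cite{Karasev} and of the constructions of Levin and Miller \cite{Levin,Miller}.

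The rest of this section fixes notation. Section~2 constructs the oracles. Section~3 proves the lower bound, and then shows that the next-bit guarantees of \cite{Kusum} can be had without the factor two if full self-optimality is given up. The appendix shows that, for reflective predictors, the factor remains necessary when $B$ is Turing equivalent to $A$, provided that the additive constant depends only on the program, as it does in \eqref{eq:classical}. We do not determine the best factor for Turing equivalent data when that constant may depend on the data.

\subsection{Preliminaries and Notation}

\textit{Strings and Measures.} We write $\fs$ for the finite binary strings, $\cp$ for the infinite ones, $\lambda$ for the fair-coin measure, and $[M]$ for $\{1,\ldots,M\}$. Logarithms have base two. For a probability measure $\mu$ on $\cp$, the number $\mu(\sigma)$ is the mass of the cylinder $[\sigma]$. A \emph{predictor} is a probability measure $\rho$ with $\rho(\sigma)>0$ for all $\sigma$, and its \emph{forecasts} are the numbers $\rho(1|\sigma)$. It \emph{dominates} $\mu$ if $\rho\geq c\mu$ for some $c>0$.

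\medskip
\textit{Background Data and Self-Optimality.} Programs for oracle machines are drawn from a fixed prefix-free set. A \emph{name} of $\rho$ gives a rational within $2^{-i}$ of $\rho(1|\sigma)$ for each $\sigma$ and $i$. Following \cite[Definition~2.2]{Kusum}, let $H^A(\rho)$ consist of the measures $\nu$ for which one program, given $A$ and any name of $\rho$, computes conditional probabilities of $\nu$ to any requested precision. We say that $\rho$ is \emph{self-optimal given $A$} if it dominates every member of $H^A(\rho)$. A family of predictors $(\rho^A)_{A\in\cp}$ is \emph{measurable} if each function $A\mapsto\rho^A(\sigma)$ is $\lambda$-measurable. When the family is understood, $L^A$ abbreviates $L_{\rho^A}$.

\medskip
\textit{Reflective Oracles.} Let $T_1,T_2,\ldots$ be the probabilistic Turing machines that can read $A$ and call an oracle. An oracle $O$ specifies, for each machine $T$, string $\sigma$, and rational $y\in[0,1]$, the probability $O(T,\sigma,y)$ of the answer $1$. We regard a threshold $q_{T,\sigma}\in[0,1]$ for each $T$ and $\sigma$ as part of $O$. Oracles then form a countable product $\mathcal O$ of unit intervals. Let $\lambda_T^{A,O}(a|\sigma)$ be the probability that $T$ halts on $\sigma$ with output $a$. It is the supremum of its time-bounded versions, so it is lower semicontinuous in $(A,O)$. The oracle is \emph{reflective for $A$} if, for all $T,\sigma,y$,
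\begin{equation}
\label{eq:reflective}
\lambda_T^{A,O}(1|\sigma)\leq q_{T,\sigma}\leq1-\lambda_T^{A,O}(0|\sigma),
\qquad
O(T,\sigma,y)=\begin{cases}1&\text{if }y<q_{T,\sigma},\\0&\text{if }y>q_{T,\sigma}.\end{cases}
\end{equation}
The pairs $(A,O)$ with this property form a closed set. Let $\bar\lambda_T^O$ be the measure with conditionals $\bar\lambda_T^O(1|\sigma)=q_{T,\sigma}$, and put
\[
\xi^O=\sum_{e\geq1}2^{-e}\,\bar\lambda_{T_e}^O.
\]
This measure depends continuously on $O\in\mathcal O$.

We use the following \emph{sampling property}. Suppose that $O$ is reflective for $A$, and that a program computes conditional probabilities of $\nu$ from $A$ and arbitrary rational approximations to the thresholds. Then $\nu=\bar\lambda_T^O$ for a machine $T$ that depends only on the program. The machine finds the thresholds by binary search and then samples; see \cite[Theorems~8 and~9]{WHLT} and \cite[Proposition~2.3]{Kusum}, whose proofs are unaffected by the extra tape. It follows that $\xi^O$ is a predictor, belongs to the reflective class, and is self-optimal given $A$. Any other dominant member of the class agrees with it up to a bounded factor.

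\medskip
\textit{Topological Tools.} We need three standard facts.
\begin{enumerate}[label=(T\arabic*)]
\item A correspondence from a product of unit intervals to itself has a fixed point if its graph is closed and its values are nonempty and convex \cite{Glicksberg}.
\item If $X,Y$ are compact metrizable spaces and $C\subseteq X\times Y$ is closed, then some Borel map $X\to Y$ selects a point from each nonempty section of $C$ \cite[Theorem~18.18]{Kechris}.
\item Every open cover of $[0,1]^D$ is refined by a finite closed cover that is the union of $D+1$ families, each consisting of pairwise disjoint sets \cite{Ostrand}.\footnote{Shift a fine cubical grid along the diagonal in $D+1$ equal steps, and remove a thin neighborhood of the walls from each copy. Each coordinate of a point is near a wall in at most one copy.}
\end{enumerate}

\section{An Invariance Theorem for Reflective Prediction}

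The natural way to obtain \eqref{eq:classical} would be to place the predictor for $B$ among the hypotheses of the predictor for $A$. This is circular, since the predictor for $B$ must in turn incorporate others, and a small change in any of them can force a large change in its oracle. We break the circle by having every oracle announce its likely strings, one level of probability at a time, before it sees what it has to incorporate.

\begin{theorem}
\label{thm:upper}
There are a constant $C$ and a Borel map $A\mapsto O(A)$, with $O(A)$ reflective for $A$, such that the predictors $\rho^A=\xi^{O(A)}$ have the following property. Whenever a program $p$ computes $B$ from $A$,
\[
L^A(\sigma)\leq 2L^B(\sigma)+2\log\bigl(1+L^B(\sigma)\bigr)+|p|+C
\qquad\text{for every }\sigma\in\fs.
\]
\end{theorem}

\subsection{Unconstrained hypotheses}

Let $T_\infty$ be a machine that never halts, so that the inequalities in \eqref{eq:reflective} place no restriction on its thresholds. Fix a computable injective coding $\langle k,c,\sigma\rangle$ of triples by strings, and put $D_k=2^{k+1}$.

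\begin{definition}
For $k\geq1$ and $0\leq c\leq D_k$, the \emph{slot} $(k,c)$ of $O$ is the function $\sigma\mapsto q_{T_\infty,\langle k,c,\sigma\rangle}$. It is a point of $\mathcal I=[0,1]^{\fs}$. We write $\mu^O_{k,c}$ for the measure with these conditional probabilities.
\end{definition}

A single program computes, from the thresholds, the forecasts of
\[
\frac12\lambda+\frac12\sum_{k,c}\frac{\mu_{k,c}^O}{k(k+1)(D_k+1)}.
\]
By the sampling property, there is a constant $c_0>0$ such that, for every $A$ and every $O$ reflective for $A$,
\begin{equation}
\label{eq:slot}
\xi^O\geq c_0\,k^{-2}2^{-k}\,\mu^O_{k,c}.
\end{equation}

\begin{lemma}
\label{lem:fixed}
Fix $A$, a set of slots, and a continuous map $g_{k,c}:\mathcal O\to\mathcal I$ for each of them. There is an oracle $O$, reflective for $A$, in which each of these slots equals $g_{k,c}(O)$.
\end{lemma}

\begin{proof}
Associate with $O$ the set of all $O'$ that satisfy three conditions. The given slots of $O'$ equal $g_{k,c}(O)$. Every other threshold $q'_{T,\sigma}$ lies in $[\lambda_T^{A,O}(1|\sigma),1-\lambda_T^{A,O}(0|\sigma)]$. Finally, $O'(T,\sigma,y)$ is $1$ if $y<q_{T,\sigma}$ and $0$ if $y>q_{T,\sigma}$. This set is a nonempty product of closed intervals, and lower semicontinuity makes the graph closed. By (T1) there is a fixed point. It is reflective because $T_\infty$ never halts.
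\end{proof}

\subsection{Summaries of a predictor}

\begin{lemma}
\label{lem:summary}
For each $k\geq1$ there are a continuous map $f_k$ from probability measures on $\cp$ to $[0,1]^{D_k}$, and a Borel assignment of a probability measure $\mu_w$ to each $w\in[0,1]^{D_k}$, such that:
\begin{enumerate}[label=(\roman*)]
\item $f_k(\xi)$ is obtained from $f_{k+1}(\xi)$ by averaging consecutive pairs of coordinates;
\item if $w=f_k(\xi)$ and $\xi(\sigma)\geq2^{-k}$, then $\mu_w(\sigma)\geq2^{-k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\cp$ with the middle-thirds Cantor set, and let $J_\sigma$ be the convex hull of $[\sigma]$. Let $f_k(\xi)_i$ be the average of the quantile function of $\xi$ over the interval $((i-1)/D_k,i/D_k)$. Weak convergence of measures implies convergence of their quantile functions almost everywhere, so $f_k$ is continuous. Property (i) is immediate.

Let $\pi(x)$ be the largest point of the Cantor set that is at most $x$, and put $\mu_w=D_k^{-1}\sum_i\delta_{\pi(w_i)}$. The quantile function takes values in $J_\sigma$ on an interval of length $\xi(\sigma)$. If this length is at least $2/D_k$, the interval contains one of those over which we average. The corresponding coordinate $w_i$ lies in $J_\sigma$, so $\pi(w_i)\in[\sigma]$. This proves (ii).
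\end{proof}

\subsection{Announcing summaries in advance}

\begin{definition}
A \emph{position} of length $k\geq0$ is a tuple $(A,w_1,\iota_1,\ldots,w_k,\iota_k)$ with $w_i\in[0,1]^{D_i}$ and $\iota_i\in\mathcal I$. An oracle $O$ \emph{realizes} the position if $O$ is reflective for $A$ and, for each $i\leq k$, we have $f_i(\xi^O)=w_i$ and some slot $(i,c)$ of $O$ equals $\iota_i$.
\end{definition}

We think of $w_k$ as our move and of $\iota_k$ as the reply of an opponent who has seen it.

\begin{proposition}
\label{prop:strategy}
There are Borel rules for choosing each $w_k$ from $(A,w_1,\iota_1,\ldots,w_{k-1},\iota_{k-1})$ such that every resulting position is realized by some oracle, whatever $A$ and the replies may be.
\end{proposition}

\begin{proof}
Let $S_j^j$ be the set of realizable positions of length $j$. For $k<j$, define
\[
S_k^j=\bigl\{x:\text{there is }w\text{ such that }(x,w,\iota)\in S_{k+1}^j\text{ for all }\iota\in\mathcal I\bigr\}.
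\]
Realization is a closed relation and all the spaces are compact, so these sets are closed. An initial part of a realizable position is realizable, so $S_k^{j+1}\subseteq S_k^j$.

We claim that $A\in S_0^j$ for all $A$ and $j$. Suppose that $A\notin S_0^j$. For $k=1,\ldots,j$ we construct continuous maps $g_{k,c}:[0,1]^{D_k}\to\mathcal I$, for $0\leq c\leq D_k$, with the following property. Given any $w_k$, let $w_{k-1},\ldots,w_1$ be obtained from it by repeatedly averaging pairs. Then there are $c_1,\ldots,c_k$ such that
\begin{equation}
\label{eq:losing}
\bigl(A,w_1,g_{1,c_1}(w_1),\ldots,w_k,g_{k,c_k}(w_k)\bigr)\notin S_k^j.
\end{equation}
For $k=0$ this is our supposition. Assume that it holds for some $k<j$, and take $w\in[0,1]^{D_{k+1}}$. Choose $c_1,\ldots,c_k$ for the averages of $w$, and call the position in \eqref{eq:losing} $x$. Since $x\notin S_k^j$, there is $\iota$ with $(x,w,\iota)\notin S_{k+1}^j$. The set $S_{k+1}^j$ is closed and $x$ depends continuously on $w$, so the same $c_1,\ldots,c_k,\iota$ work throughout a neighborhood of $w$.

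Apply (T3) to these neighborhoods. We obtain families indexed by $c=0,\ldots,D_{k+1}$, and each closed set in them has a reply $\iota$ that works at all its points. Define $g_{k+1,c}$ to be that reply on each set of family $c$. These finitely many sets are disjoint, so Tietze's theorem, applied to each coordinate, extends $g_{k+1,c}$ continuously to the cube. Every $w$ lies in a set of some family, which gives \eqref{eq:losing} for $k+1$.

By Lemma~\ref{lem:fixed}, there is an oracle $O$, reflective for $A$, whose slot $(k,c)$ equals $g_{k,c}(f_k(\xi^O))$ for all $k\leq j$ and all $c$. Take $w_j=f_j(\xi^O)$. By Lemma~\ref{lem:summary}(i), this oracle realizes the position in \eqref{eq:losing} with $k=j$, for every choice of $c_1,\ldots,c_j$. This contradiction proves the claim.

Now put $S_k=\bigcap_{j\geq k}S_k^j$, so that every $A$ belongs to $S_0$. For $x\in S_k$ and $j>k$, the sets
\[
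\{w:(x,w,\iota)\in S_{k+1}^j\text{ for all }\iota\}
\]
are nonempty, compact, and decreasing in $j$. Hence some $w$ satisfies $(x,w,\iota)\in S_{k+1}$ for all $\iota$. The pairs $(x,w)$ with this property form a closed set, and (T2) chooses $w$ as a Borel function of $x$. Under these rules every position of length $k$ lies in $S_k\subseteq S_k^k$.
\end{proof}

\subsection{The choice of oracles}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We play the game for all $A$ at once. In round $k$, let $w_k(A)$ be given by Proposition~\ref{prop:strategy}. Then let $\iota_k(A)$ be the forecasts of the predictor
\[
\sum_p2^{-|p|-1}\mu_{w_k(B_p)}+\Bigl(1-\sum_p2^{-|p|-1}\Bigr)\lambda,
\]
where $p$ ranges over the programs that compute an infinite sequence $B_p$ from $A$. For each $p$, the set of such $A$ is Borel and $B_p$ is continuous on it. By induction, $w_k$ and $\iota_k$ are Borel functions of $A$.

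For each $A$, the oracles that realize the first $k$ rounds form a decreasing sequence of nonempty compact sets. Some oracle therefore realizes all rounds. Applying (T2) to the compact space of infinite plays, we choose such an oracle $O(A)$ as a Borel function of $A$.

Suppose that $p$ computes $B$ from $A$, and put $k=\lfloor L^B(\sigma)\rfloor+1$. Then $\rho^B(\sigma)\geq2^{-k}$ and $f_k(\rho^B)=w_k(B)$, so Lemma~\ref{lem:summary} gives $\mu_{w_k(B)}(\sigma)\geq2^{-k-1}$. Some slot $(k,c)$ of $O(A)$ equals $\iota_k(A)$. By \eqref{eq:slot},
\[
\rho^A(\sigma)\geq c_0\,k^{-2}2^{-k}\cdot2^{-|p|-1}\cdot2^{-k-1}.
\]
Taking logarithms completes the proof.
\end{proof}

\begin{corollary}
\label{cor:regret}
For the family of Theorem~\ref{thm:upper}, if $p$ computes $B$ from $A$ and $|\sigma|=n\geq2$, then
\[
L^A(\sigma)-L^B(\sigma)\leq \frac n2+\log n+\frac{|p|}2+O(1).
\]
Moreover, if $\rho^B$ has bounded loss, or loss $o(n)$, along an infinite sequence, then so does $\rho^A$.
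\end{corollary}

\begin{proof}
Both predictors dominate $\lambda$ with a uniform constant, so both losses are at most $n+O(1)$. Apply the theorem to $2(L^A-L^B)=(L^A-2L^B)+L^A$. The last assertion is immediate from the theorem.
\end{proof}

Without measurability, the factor two disappears. Apply (T1) to the product of one copy of $\mathcal O$ for each $A$, as in Lemma~\ref{lem:fixed}. Require slot $(1,0)$ of $O(A)$ to hold the forecasts of the mixture that gives weight $2^{-|p|-1}$ to $\xi^{O(B_p)}$ and the remaining weight to $\lambda$. A fixed point satisfies the analogue of \eqref{eq:classical}. The same argument works for a countable set of possible data, such as finite strings, where measurability is automatic. Both measurability and infinite data are thus essential to the next section.

\section{The Factor Two Is Necessary}

\begin{theorem}
\label{thm:lower}
Let $(\rho^A)$ be a measurable family of predictors such that $\rho^A$ is self-optimal given $A$ for $\lambda$-almost every $A$. Then, for $\lambda$-almost every $A$, there are a sequence $B$ consisting of the bits of $A$ along an arithmetic progression, a constant $c$, and infinitely many strings $\sigma$ such that, with $n=|\sigma|$,
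\[
L^B(\sigma)\leq\frac n2+2\log n+c
\qquad\text{and}\qquad
L^A(\sigma)\geq n-2\log n-1.
\]
\end{theorem}

We view $A$ as the root of a tree whose children are subsequences of $A$. Each vertex encodes a short list in a hypothesis. If a parent competes with its children, it can decode candidates for their lists, and its own list will then contain a random hash of each child's list. We first show that no measurable assignment of short lists can do this reliably.

\subsection{Guessing random hash values}

Let $d\geq4$ and $\ell$ be powers of two, and set
\begin{equation}
\label{eq:sizes}
N=d^4\ell^2,\qquad M=d^2N,\qquad R=4d^2\ell.
\end{equation}
A \emph{key} is a pair $\kappa=(s,\eta)$, where $s\in\{0,\ldots,R-1\}$ and $\eta$ is a function from the subsets of $[M]$ to $[M]$. A uniformly distributed key can be read from finitely many fair bits, with separate bits for $s$ and $\eta$. The first lemma is the collision estimate behind the leftover hash lemma \cite{ILL}.

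\begin{lemma}
\label{lem:hash}
Let $\mathcal G$ be a $\sigma$-algebra, $\Lambda$ a random subset of $[M]$, and $G$ an event. Let $\eta$ be uniformly distributed and independent of all three jointly. If $P\subseteq[M]$ has $N$ elements and is determined by $\mathcal G$ and $\eta$, then
\[
\Pr\bigl(G,\ \eta(\Lambda)\in P\bigr)^2\leq N\Bigl(\frac1M+\E\max_S\Pr(G,\ \Lambda=S\mid\mathcal G)\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\beta(S)=\Pr(G,\Lambda=S\mid\mathcal G)$ and $\beta_\eta(a)=\sum_{S:\eta(S)=a}\beta(S)$. The probability on the left is $\E\sum_{a\in P}\beta_\eta(a)$. By the Cauchy--Schwarz inequality, its square is at most $N\,\E\sum_a\beta_\eta(a)^2$. Distinct sets collide under $\eta$ with probability $1/M$, so the average of $\sum_a\beta_\eta(a)^2$ over $\eta$ is at most $\sum_S\beta(S)^2+1/M\leq\max_S\beta(S)+1/M$.
\end{proof}

For $j\geq1$, define subsequences $U^{(j)}$ and $A^{(j)}$ of $A$ by
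\[
U^{(j)}_i=A_{2^{2j-2}(2i-1)},\qquad A^{(j)}_i=A_{2^{2j-1}(2i-1)}\qquad(i\geq1).
\]
They partition the bits of $A$. When $A$ has law $\lambda$, they are independent and each has law $\lambda$.

\begin{lemma}
\label{lem:tree}
Let $\Lambda(s,A)\subseteq[M]$ be a Borel function whose values have at most $\ell$ elements. Put $V(U,A)=\eta(\Lambda(s,A))$, where $(s,\eta)$ is the key read from $U$, and put $V_j=V(U^{(j)},A^{(j)})$. If $U$ and $A$ are independent with law $\lambda$, then
\[
\Pr\bigl(V_1,\ldots,V_d\in\Lambda(s,A)\bigr)<6/\sqrt d.
\]
\end{lemma}

\begin{proof}
Call this probability $\delta$, and suppose that $\delta\geq6/\sqrt d$. Define information about $(U,A)$ recursively. The information of depth $0$ is empty. The information of depth $t+1$ consists of $U$ and the information of depth $t$ about each pair $(U^{(j)},A^{(j)})$. This gives an increasing sequence of $\sigma$-algebras $\mathcal F_t$. A bit of $A$ either belongs to some $U^{(j)}$ or occupies an earlier position in some $A^{(j)}$, so every bit is eventually revealed.

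Let $P_t$ consist of the $N$ most probable values of $V=V(U,A)$ given $\mathcal F_t$, with ties broken in a fixed order. Every other value has conditional probability at most $1/N$. Put $e_t=\Pr(V\notin P_t)$. Martingale convergence gives $e_t\to0$. We obtain a contradiction by proving that $e_t\geq1/\sqrt d$ for all $t$. Since $V$ is uniformly distributed, $e_0=1-d^{-2}\geq1/\sqrt d$.

Assume the bound for $t$, and let $P^j$ be the set $P_t$ evaluated at $(U^{(j)},A^{(j)})$. The number $Y$ of $j\leq d$ with $V_j\notin P^j$ is binomial with mean $de_t\geq\sqrt d\geq2$. Chebyshev's inequality gives $\Pr(Y\leq1)\leq4/\sqrt d$. Let $G$ be the event that $V_j\in\Lambda(s,A)\setminus P^j$ for at least two $j\leq d$. Then $\Pr(G)\geq\delta-4/\sqrt d$.

Let $\mathcal G$ consist of the information in $\mathcal F_{t+1}$ other than the bits of $\eta$. Given $\mathcal G$, the $V_j$ are independent, and each takes any value outside $P^j$ with probability at most $1/N$. For every $S$ with at most $\ell$ elements, therefore,
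\begin{equation}
\label{eq:pair}
\Pr\bigl(G,\ \Lambda(s,A)=S\mid\mathcal G\bigr)\leq\binom d2\Bigl(\frac{\ell}{N}\Bigr)^2\leq\frac1M.
\end{equation}
Lemma~\ref{lem:hash} now gives $\Pr(G,V\in P_{t+1})\leq\sqrt{2N/M}\leq2/d$. Hence
\[
e_{t+1}\geq\delta-\frac4{\sqrt d}-\frac2d\geq\frac1{\sqrt d}.\qedhere
\]
\end{proof}

\subsection{A hypothesis built from forecasts}
\label{subsec:hypothesis}

Fix a power of two $d\geq4$. For large even $n$, set
\[
r=2^{n/2},\qquad b=n-\lceil2\log n\rceil,\qquad m=2^{b+4}/r,\qquad\ell=2dm,
\]
and define $N,M,R$ by \eqref{eq:sizes}. Let $X$ be the set of vectors in $\{0,\ldots,Rr\}^M$ with at most $\ell$ nonzero entries. We have $m\leq16r/n^2$ and $\log|X|\leq\ell\log(M(Rr+1))=O(r/n)$. Thus, for all sufficiently large even $n$, the number $m$ is a power of two and
\begin{equation}
\label{eq:large}
m\leq2^{-8}r,\qquad\ell\leq r/2,\qquad|X|<2^r.
\end{equation}
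We consider only such $n$.

Identify strings of length $n$ with pairs from $\{0,\ldots,r-1\}$. Given a function $g$ into $\{0,\ldots,r-1\}$, encode a vector $x\in\{0,\ldots,Rr\}^M$ by the $r$ strings
\[
\sigma_\theta(x)=\Bigl(\theta,\ g\bigl(\theta,\lfloor(x+\theta)/r\rfloor\bigr)\Bigr),\qquad0\leq\theta<r,
\]
where addition and rounding act on every coordinate. Call $x,x'$ \emph{separated} if $\|x-x'\|_\infty\geq r$. Say that $x$ \emph{fits} a set $W\subseteq\{0,1\}^n$ if $\sigma_\theta(x)\in W$ for at least $r/2$ values of $\theta$. The next lemma adapts the usual random construction of a lossless expander; see \cite{Vadhan}.

\begin{lemma}
\label{lem:code}
One can compute from $n$ a function $g$ such that no set $W$ with $|W|\leq2^{b+1}$ is fitted by $m$ pairwise separated members of $X$.
\end{lemma}

\begin{proof}
Choose $g$ uniformly at random. Fix $m$ pairwise separated vectors and list their $mr$ strings. Separation makes all the arguments of $g$ distinct. Given the earlier entries, each entry therefore repeats one of them with probability at most $m/r\leq2^{-8}$. The probability of at least $mr/4$ repetitions is at most $2^{mr}2^{-8mr/4}=2^{-mr}$. There are at most $|X|^m<2^{mr}$ choices of the vectors, so some $g$ gives fewer than $mr/4$ repetitions for every choice. We find one by exhaustive search.

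If $m$ pairwise separated vectors fit $W$, then at least $mr/2$ entries of their list lie in $W$. Hence $|W|>mr/4=2^{b+2}$.
\end{proof}

Fix this $g$. For $|W|\leq2^{b+1}$, let $\Dec(W)$ be the first maximal pairwise separated set of members of $X$ that fit $W$. For larger $W$, let it be empty. Thus $|\Dec(W)|<m$. In the first case, every $x\in X$ that fits $W$ is at distance less than $r$ from a member of $\Dec(W)$.

For $x\in X$ and a key $\kappa=(s,\eta)$, put
\[
\Lambda_s(x)=\{a\in[M]:x_a>sr\},\qquad h_\kappa(x)=\eta(\Lambda_s(x)).
\]
The list $\Lambda_s(x)$ has at most $\ell$ elements. Call $\kappa$ \emph{stable at $x$} if $|x_a-sr|\geq r$ for all $a$. In that case $h_\kappa(x')=h_\kappa(x)$ whenever $\|x'-x\|_\infty<r$. Each nonzero entry of $x$ excludes at most two values of $s$, and the zero entries together exclude one. For fixed $x$ and a uniformly distributed key,
\begin{equation}
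\label{eq:stable}
\Pr(\kappa\text{ is not stable at }x)\leq\frac{2\ell+1}{R}\leq\frac1{d^2}.
\end{equation}

\begin{proposition}
\label{prop:message}
To each predictor $\rho$ and keys $\kappa_1,\ldots,\kappa_d$ we can assign a vector $x\in X$ and a distribution $\nu$ on $\{0,1\}^n$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The vector $x$ is a Borel function of $\rho$. The distribution $\nu$ is computable from $n$, the keys, and any name of $\rho$.
\item Let $(x',\nu')$ be assigned to any predictor and keys. Suppose that $\rho(\sigma)\geq2^{-b}$ whenever $\nu'(\sigma)\geq1/r$, and that $\kappa_j$ is stable at $x'$. Then $h_{\kappa_j}(x')\in\Lambda_s(x)$ for every $s\in\{0,\ldots,R-1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $v\in[1/2,1]$, let $W_v=\{\sigma\in\{0,1\}^n:\rho(\sigma)\geq v2^{-b}\}$. This set has at most $2^{b+1}$ elements. For $a\in[M]$, let $y_a$ be the probability, over $v$ uniform in $[1/2,1]$, that
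\[
a\in\bigcup_{j\leq d}h_{\kappa_j}\bigl(\Dec(W_v)\bigr).
\]
Then $\sum_ay_a\leq dm$. The vector $z$ with entries $z_a=\max\{2y_a-1,0\}$ consequently has at most $2dm=\ell$ nonzero entries. Put $x=\lfloor Rrz\rfloor\in X$. Let $\nu$ be the law of
\[
\sigma_\theta\bigl(\lfloor Rrz+u\rfloor\bigr),
\]
where $\theta$ and $u$ are independent and uniform in $\{0,\ldots,r-1\}$ and $[0,1)$, respectively.

Changing each $\rho(\sigma)$ by at most $\varepsilon$ changes $W_v$ on a set of $v$ of length at most $2^{n+b}\varepsilon$. Changing each $z_a$ by at most $\varepsilon$ changes $\lfloor Rrz+u\rfloor$ on a set of $u$ of length at most $MRr\varepsilon$. Thus $\nu$ is a Lipschitz function of the numbers $\rho(\sigma)$, with a computable constant. It can be evaluated exactly at rational arguments. This proves (i).

Adding $u$ raises an entry of $x$ by at most one, and only if the corresponding $z_a$ is nonzero. For that entry, the increase affects $\lfloor(x_a+\theta)/r\rfloor$ for just one value of $\theta$. Therefore $\nu(\sigma_\theta(x))\geq1/r$ for at least $r-\ell\geq r/2$ values of $\theta$. The same holds for $(x',\nu')$.

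Under the hypothesis of (ii), it follows that $x'$ fits every $W_v$. Each $\Dec(W_v)$ then has a member at distance less than $r$ from $x'$. By stability, $h_{\kappa_j}$ takes the value $a=h_{\kappa_j}(x')$ at that member. Hence $y_a=z_a=1$ and $x_a=Rr>sr$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take the family to be Borel, by changing it on a null set. This is harmless because each map $A\mapsto A^{(j)}$ preserves $\lambda$. Fix $d$ and $n$ as above. Apply Proposition~\ref{prop:message} to $\rho^A$ and the keys $\kappa_1,\ldots,\kappa_d$ read from $U^{(1)},\ldots,U^{(d)}$. Call the result $(x(A),\nu_n^A)$. Let $E_n$ be the set of $A$ for which there are $j\leq d$ and $\sigma\in\{0,1\}^n$ with
\begin{equation}
\label{eq:witness}
\nu_n^{A^{(j)}}(\sigma)\geq2^{-n/2}
\qquad\text{and}\qquad
\rho^A(\sigma)<2^{-b}.
\end{equation}

Use the lists $\Lambda(s,A)=\Lambda_s(x(A))$ in Lemma~\ref{lem:tree}, so that $V_j=h_{\kappa_j}(x(A^{(j)}))$. The key $\kappa_j$ is independent of $A^{(j)}$. By \eqref{eq:stable}, each $\kappa_j$ with $j\leq d$ is stable at $x(A^{(j)})$, outside an event of total probability at most $1/d$. If they are all stable and $A\notin E_n$, Proposition~\ref{prop:message}(ii) places $V_1,\ldots,V_d$ in $\Lambda(s,A)$. Hence
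\[
1-\lambda(E_n)\leq\frac6{\sqrt d}+\frac1d\leq\frac7{\sqrt d}.
\]
By Fatou's lemma, the set of $A$ that lie in infinitely many $E_n$ has measure at least $1-7/\sqrt d$. For such an $A$, a single $j$ satisfies \eqref{eq:witness} for infinitely many $n$. Put $B=A^{(j)}$. Outside a null set of $A$, the predictor $\rho^B$ is self-optimal given $B$.

Extend each $\nu_n^B$ to $\cp$ by fair coin tosses. Let $\nu^B$ give weight $n^{-2}$ to $\nu_n^B$ for every sufficiently large even $n$, and the remaining weight, which exceeds $1/2$, to $\lambda$. By Proposition~\ref{prop:message}(i), we have $\nu^B\in H^B(\rho^B)$. Thus $\rho^B\geq2^{-c}\nu^B$ for some $c$. Every string in \eqref{eq:witness} now satisfies
\[
L^B(\sigma)\leq\frac n2+2\log n+c,
\qquad
L^A(\sigma)>b\geq n-2\log n-1.
\]
The conclusion holds on a set of measure at least $1-7/\sqrt d$, and $d$ can be arbitrarily large.
\end{proof}

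The gap can be observed along a single sequence.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, for $\lambda$-almost every $A$ there are $B$ as in that theorem and $\alpha\in\cp$ such that, along an infinite set of $n$,
\[
L^B(\alpha_{1:n})\leq n/2+o(n)\qquad\text{and}\qquad L^A(\alpha_{1:n})\geq n-o(n).
\]
\end{corollary}

\begin{proof}
We may assume that both predictors are self-optimal. For each string $\tau$, the predictor $\rho^B$ dominates the measure that outputs $\tau$ and then follows $\rho^B$. Likewise, $\rho^A$ dominates $\rho^A(\cdot|\tau)$. So there is $c_\tau$ with $L^B(\tau\sigma)\leq L^B(\sigma)+c_\tau$ and $L^A(\tau\sigma)\geq L^A(\sigma)-c_\tau$ for all $\sigma$. Concatenate strings from the theorem, taking the $i$-th to have length at least $i(|\tau|+c_\tau)$, where $\tau$ is the prefix already built.
\end{proof}

\subsection{Revising only the current forecast}

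The hypothesis $\nu^B$ consults forecasts at many histories other than the current one. The next-bit applications in \cite{Kusum} use a more limited kind of access, which turns out to be compatible with \eqref{eq:classical}.

A \emph{revision rule} is a function $F:\fs\times[0,1]\to[0,1]$. A program \emph{computes $F$ from $A$} if, given $\sigma$ and $i$, it outputs a rational polygonal function uniformly within $2^{-i}$ of $F(\sigma,\cdot)$. Define the revised measure $\rho_F$ by $\rho_F(1|\sigma)=F(\sigma,\rho(1|\sigma))$. The following construction combines a fixed point of the kind used in defensive forecasting \cite{VTS} with a monotone iteration over the data.

\begin{proposition}
\label{prop:revision}
There is a Borel family of predictors $(\zeta^A)$ such that $\zeta^A\geq\frac132^{-|p|}\zeta^B$ whenever $p$ computes $B$ from $A$, and $\zeta^A\geq\frac132^{-|p|}\zeta_F^A$ whenever $p$ computes a revision rule $F$ from $A$.
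\end{proposition}

\begin{proof}
Let $B_p^A$ be the sequence that $p$ computes from $A$, or $A$ itself if there is none. Let $F_p^A$ be the rule that it computes, or the constant $1/2$ if there is none. Both are Borel in $A$. Put $v_p=\frac132^{-|p|}$ and $v_0=1-2\sum_pv_p\geq\frac13$. We arrange that
\[
\zeta^A=v_0\lambda+\sum_pv_p\,\zeta^A_{F_p^A}+\sum_pv_p\,\zeta^{B_p^A}.
\]
This identity holds at the empty string. Suppose that the forecasts at the proper prefixes of $\sigma$ have been defined as Borel functions of $A$, and that the identity holds at $\sigma$. Write $h(A)$ for the unknown $\zeta^A(1|\sigma)$. After division by $\zeta^A(\sigma)$, the identity at $\sigma1$ takes the form
\[
h(A)=G_A(h(A))+\sum_pa_p(A)\,h(B_p^A),
\]
with $G_A$ continuous and $a_p(A)\geq0$. The right side is a weighted average of numbers in $[0,1]$, in which $1/2$ has positive weight.

Start from $h_0=0$, and let $h_{i+1}(A)$ be the least $y\in[0,1]$ with
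\[
y\geq G_A(y)+\sum_pa_p(A)\,h_i(B_p^A).
\]
The inequality fails at $0$ and holds at $1$, so its least solution exists and gives equality. By induction, the functions $h_i$ are Borel and nondecreasing in $i$. Their limit solves the equation and takes values in $(0,1)$. The identity at $\sigma0$ follows by subtraction.
\end{proof}

The proofs of \cite[Theorem~2.6 and Proposition~2.10]{Kusum} use only dominance over revisions of this kind. One projects the forecast $y$ onto an interval, and the other replaces it by $y+c\,w(y)\,y(1-y)$ for a rational $c$ and a weighting scheme $w$. Each $\zeta^A$ therefore has the same guarantees for next-bit incomplete models, selected bits, and weighted calibration, for rules computable from $A$.

\section{Appendix}

In Theorem~\ref{thm:lower}, passing from $A$ to $B$ discards infinitely much information. We now show that discarding finitely many bits and rearranging the others is enough to force the factor two, when constants are uniform in the data.

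\begin{theorem}[Equivalent data]
\label{thm:recoding}
There are a constant $C$ and finitely many total computable maps $\Phi_1,\ldots,\Phi_d$ on $\cp$, each sending every sequence to a Turing equivalent one, with the following property. Let $O(A)$ be reflective for $A$ and depend measurably on $A$, and put $\rho^A=\xi^{O(A)}$. For every sufficiently large even $n$, there are $A$, an index $i\leq d$, and $\sigma\in\{0,1\}^n$ such that $B=\Phi_i(A)$ satisfies
\[
L^B(\sigma)\leq\frac n2+C\qquad\text{and}\qquad L^A(\sigma)\geq n-2\log n-1.
\]
\end{theorem}

\begin{proof}
Take $d=256$, use the parameters of Section~\ref{subsec:hypothesis}, and put $K=d^4M^6$. Identify the positions of a sequence computably with the free group on $K$ generators. Let $\gamma_1,\ldots,\gamma_K$ be the permutations of positions given by translation by the generators.

Let $\phi$ be a square-integrable function of a sequence $Z$ of independent, identically distributed variables with values in a standard Borel space. Then
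\begin{equation}
\label{eq:gap}
\operatorname{Var}\Bigl(\frac1K\sum_{j\leq K}\phi(Z\circ\gamma_j)\Bigr)\leq\frac4K\operatorname{Var}\phi(Z).
\end{equation}
Indeed, the group is torsion-free, so it acts freely on the nonconstant elements of a product orthonormal basis. Its representation on functions of mean zero is thus a multiple of the regular representation. There the sum of the generators has norm $2\sqrt{K-1}$ \cite{AO}.

The data will have the form $1^n0A$. Read keys $\kappa_1,\ldots,\kappa_d$ and indices $j_1,\ldots,j_d\in[K]$ from the initial bits of $A$, and let $Z$ be the remaining sequence. Redefine $A^{(i)}=Z\circ\gamma_{j_i}$, and set $\Phi_i(1^n0A)=1^n0A^{(i)}$. For odd or small $n$, and on the sequence of all ones, let $\Phi_i$ be the identity. These maps are total and computable. They delete finitely many bits and computably permute the rest, so they preserve Turing degree.

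Let $A$ have law $\lambda$, and let $\kappa=(s,\eta)$ be an independent uniform key. Define $x(A)$ and $\nu_n^A$ as before, from the predictor $\rho^{1^n0A}$ and the keys $\kappa_i$. We may again assume that $x$ is Borel. Put
\[
\Lambda=\Lambda_s(x(A)),\qquad V=\eta(\Lambda),\qquad V_i=h_{\kappa_i}(x(A^{(i)})).
\]
Each pair $(\kappa_i,A^{(i)})$ has the same law as $(\kappa,A)$, but these pairs are no longer independent. In place of Lemma~\ref{lem:tree}, we prove that $\delta=\Pr(V_1,\ldots,V_d\in\Lambda)$ is at most $10/\sqrt d$. We use a continuous interpolation, as in arguments based on overlap gaps \cite{Gamarnik}.

Give every bit of $\kappa$ and of $A$ an independent uniform label in $[0,1]$. For $t\in[0,1]$, let $\mathcal F_t$ reveal all the labels and those bits whose labels are at most $t$. Let $P_t$ consist of the $N$ most probable values of $V$ given $\mathcal F_t$, and put $e(t)=\Pr(V\notin P_t)$. Conditional expectations given $\mathcal F_t$ are continuous in $t$ in the $L^1$ norm. This is clear for functions of finitely many bits, and follows in general by approximation. Hence $e$ is continuous. Since $e(0)=1-d^{-2}$ and $e(1)=0$, we can fix $t$ with $e(t)=1/\sqrt d$.

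The bits of $(\kappa_i,A^{(i)})$ inherit labels from $A$. Let $P^i$ be the set $P_t$ evaluated at this labeled pair. Let $\mathcal G$ be generated by $s$, the indices $j_i$, all the labels, and the bits of $A$ whose labels are at most $t$. Then $P_t$ is determined by $\mathcal G$ and $\eta$. Each $P^i$ consists of the $N$ most probable values of $V_i$ given $\mathcal G$.

Attach to each bit of $Z$ and of the keys $\kappa_i$ a second copy. It equals the bit if its label is at most $t$, and is a fresh fair bit otherwise. Let $\Xi_i$ be the pair $(\kappa_i,A^{(i)})$ together with its labels and second copies. Given $Z$ with its labels and copies, the $\Xi_i$ are independent, and the conditional mean of a function of $\Xi_i$ is an average of the form in \eqref{eq:gap}. For functions $\phi,\phi'$ bounded by one and $i\neq i'$, it follows that
\begin{equation}
\label{eq:cov}
\bigl|\operatorname{Cov}\bigl(\phi(\Xi_i),\phi'(\Xi_{i'})\bigr)\bigr|\leq4/K.
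\end{equation}

We apply this twice. First, the number $Y$ of $i$ with $V_i\notin P^i$ has mean $\sqrt d$ and variance at most $\sqrt d+4d^2/K\leq2\sqrt d$. Thus $\Pr(Y\leq1)\leq8/\sqrt d$. The event $G$ that $V_i\in\Lambda\setminus P^i$ for at least two $i$ has probability at least $\delta-8/\sqrt d$.

Second, let $V_i^*$ be the value of $V_i$ computed from the second copies. Put $\pi_i(a)=\Pr(V_i=a\mid\mathcal G)$ and
\[
\phi_a(\Xi_i)=\bigl(\mathbf 1_{V_i=a}-\pi_i(a)\bigr)\bigl(\mathbf 1_{V_i^*=a}-\pi_i(a)\bigr).
\]
Given $\mathcal G$, the original bits and the second copies are independent and have the same law. So $\phi_a(\Xi_i)$ has mean zero, and
\[
\E\bigl[\phi_a(\Xi_i)\phi_{a'}(\Xi_{i'})\bigr]=\E\bigl[c_{i,i',a,a'}^2\bigr],
\qquad
c_{i,i',a,a'}=\operatorname{Cov}\bigl(\mathbf 1_{V_i=a},\mathbf 1_{V_{i'}=a'}\mid\mathcal G\bigr).
\]
By \eqref{eq:cov}, we have $\E|c_{i,i',a,a'}|\leq2/\sqrt K$ for $i\neq i'$. Adding these errors to the estimate \eqref{eq:pair} gives
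\[
\E\max_S\Pr(G,\ \Lambda=S\mid\mathcal G)\leq\frac1M+\binom d2M^2\frac2{\sqrt K}\leq\frac2M.
\]
Lemma~\ref{lem:hash} yields $\Pr(G,V\in P_t)\leq\sqrt{3N/M}\leq2/d$. Therefore
\[
\frac1{\sqrt d}=e(t)\geq\delta-\frac8{\sqrt d}-\frac2d,
\]
and $\delta\leq10/\sqrt d$, as claimed.

Since $10/\sqrt d+1/d<1$, the estimate \eqref{eq:stable} and Proposition~\ref{prop:message}(ii) show that, for a set of $A$ of positive measure, some $i$ and $\sigma$ satisfy
\[
\nu_n^{A^{(i)}}(\sigma)\geq2^{-n/2}\qquad\text{and}\qquad\rho^{1^n0A}(\sigma)<2^{-b}.
\]
Put $B=1^n0A^{(i)}$. A single program, which reads $n$ from $B$, computes from $B$ and the thresholds of $O(B)$ the equal mixture of $\lambda$ and $\nu_n^{A^{(i)}}$, the latter extended by coin tosses. The sampling property gives $\rho^B(\sigma)\geq2^{-C}2^{-n/2}$ for a constant $C$ independent of $n$, of $B$, and of the choice of oracles. The data $1^n0A$ and $B$ have the required properties.
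\end{proof}

\end{document}
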